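\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The optimal form of a variance-sensitive Gaussian concentration inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen Tien Dung proved the lower tail bound $e^{-t^2/2}$ for standardized Gaussian functionals that satisfy a third-order sign condition. We find the best possible bound under the same condition, for every $t$. It is explicit, and asymptotically it is $e$ times the normal tail. For $d$ uncorrelated functionals the best bound is the product of the one-dimensional ones. For any invertible covariance matrix $\Sigma$, along rays $t=r\Sigma\theta$ with all $\theta_i>0$, the joint tail is asymptotically at most $e^d$ times the Gaussian one. The factor $e^d$ is optimal for diagonal $\Sigma$, but it drops to $1$ for non-decreasing functions with non-negative second partial derivatives.
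\end{abstract}

\section{Introduction}

Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\R^n$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and we compare vectors coordinatewise.

Paouris and Valettas \cite{PV} discovered that the lower tail of a convex function of $Z$ is sub-Gaussian at the scale of its standard deviation. After improvements by Valettas \cite{Val} and Chen \cite{Chen}, the optimal bound was found by Huang, Tang and Wang \cite{HTW}: if $f$ is convex and $f(Z)$ has mean $0$ and variance $1$, then
\begin{equation}\label{convex}
P(f(Z)\le -t)\le \Phi(a_t),\qquad\text{where}\quad \frac{E(Z_1-a_t)_+}{\sqrt{{\rm Var}\,(Z_1-a_t)_+}}=t>0 .
\end{equation}
Note that $\Phi(a_t)\sim\Phi(-t)$ as $t\to\infty$.

Dung \cite{Dung} replaced convexity by a sign condition; see also Tanguy \cite[Sec.~5]{Tan}. Put
$$\V g(z):=\int_0^1E\big[\nabla g(\alpha z+\sqrt{1-\alpha^2}Z')\big]d\alpha,$$
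and for a twice differentiable map $f=(f_1,\dots,f_d):\R^n\to\R^d$ let
$$T_{ij}:=\langle\nabla f_i,\V f_j\rangle,\qquad T_{lij}:=\langle\nabla f_l,\V T_{ij}\rangle .$$
His conditions are the following.

\smallskip
\noindent $(i)$ $Ee^{-\theta\cdot f(Z)}<\infty$ for all $\theta\in\R^d_+$, and the first and second derivatives of $f$ have subexponential growth.

\noindent $(ii)$ $T_{lij}\ge0$ on $\R^n$ for all $l,i,j$.

\noindent $(ii')$ All first and second partial derivatives of all the $f_i$ are non-negative.

\smallskip
\noindent Under $(ii')$ each $T_{ij}$ is non-negative and coordinatewise non-decreasing, so $(ii')$ implies $(ii)$. We take subexponential growth in the broad sense of $O(e^{\varepsilon|z|^2})$ for every $\varepsilon>0$. The functions that prove sharpness will have derivatives of polynomial growth, so a narrower convention gives the same results.

Let $\Sigma=(\sigma_{ij})$ be a covariance matrix with $\sigma_i:=\sqrt{\sigma_{ii}}>0$. Denote by $\F(\Sigma)$ the class of maps $f$, with $n$ arbitrary, that satisfy $(i)$ and $(ii)$ and for which $F:=f(Z)$ is centered with covariance $\Sigma$. Let $\F'(\Sigma)$ be the subclass satisfying $(ii')$. When $d=1$ and the variance is $1$ we write $\F(1)$ and $\F'(1)$.

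\medskip
\noindent{\bf Theorem A} (\cite{Dung}). {\it Let $f\in\F(\Sigma)$. Then
\begin{equation}\label{laplace}
Ee^{-\lambda\cdot F}\le e^{\lambda\cdot\Sigma\lambda/2}\quad\forall\,\lambda\in\R^d_+ .
\end{equation}
Hence, for $t\in\R^d_+$, we have $P(F\le-t)\le e^{-\rho^2/2}$ with $\rho=|t|/\|\Sigma\|_{\rm op}^{1/2}$. If $\Sigma$ is invertible and $\Sigma^{-1}t\ge0$, one may take $\rho=(t\cdot\Sigma^{-1}t)^{1/2}$.}

\medskip
The aim of this note is to determine how far these tail bounds can be improved. Linear maps show that the exponent is right, and (\ref{convex}) suggests that the truth is asymptotically the normal tail. Under $(ii)$ it is not. Define $B(0):=1$ and
$$B(t):=\frac{\varphi(t-1/t)}{\varphi(t-1/t)+t\,\Phi(t-1/t)},\qquad t>0 .$$
This function is continuous on $[0,\infty)$, and $B(t)\sim e\,\Phi(-t)$ as $t\to\infty$.

\begin{thm}\label{exact}
Let $f\in\F(\Sigma)$ and $t\in\R^d_+$.

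\noindent{\rm(a)} For either choice of $\rho$ in Theorem A, $P(F\le-t)\le B(\rho)$.

\noindent{\rm(b)} If $\sigma_{ij}\le0$ for all $i\ne j$, then $P(F\le-t)\le\prod_{i=1}^dB(t_i/\sigma_i)$.

\noindent{\rm(c)} If $\Sigma$ is diagonal, then
$$\sup_{f\in\F(\Sigma)}P(F\le-t)=\prod_{i=1}^dB(t_i/\sigma_i).$$
\end{thm}

Taking $\Sigma=I$ and $t=(\rho,0,\dots,0)$ in (c), we see that $B$ cannot be lowered at any point in (a), whatever $d$ is. The next result compares $F$ with the centered Gaussian vector $N$ of covariance $\Sigma$. It also separates $(ii)$ from $(ii')$.

\begin{thm}\label{asym}
Let $\Sigma$ be invertible, let $\theta\in(0,\infty)^d$, and put $t=r\Sigma\theta$ for $r>0$.

\noindent{\rm(a)} We have
$$\limsup_{r\to\infty}\ \sup_{f\in\F(\Sigma)}\frac{P(F\le-t)}{P(N\le-t)}\le e^d .$$
If $\Sigma$ is diagonal, the limit exists and equals $e^d$.

\noindent{\rm(b)} If $\F'(\Sigma)$ is not empty, then
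$$\lim_{r\to\infty}\ \sup_{f\in\F'(\Sigma)}\frac{P(F\le-t)}{P(N\le-t)}=1 .$$
\end{thm}

Along these rays the second bound of Theorem A is therefore too large by a factor of order $r^d$. We do not determine the exact limit in (a) for non-diagonal $\Sigma$.

Our examples come from a description of all the laws that $(ii)$ allows when $d=1$.

\begin{thm}\label{laws}
The weak closure of the set of laws of $f(Z)$, $f\in\F(1)$, is the set $\mathcal C$ of laws of centered square integrable random variables $X$ such that
\begin{equation}\label{D}
D_X(y):=P(X\le y)+E[X(y-X)_+]\ge0\quad\forall\,y\in\R .
\end{equation}
The closure is the same if we only use smooth functions of one variable with all derivatives of polynomial growth.
\end{thm}

\begin{cor}\label{median}
If $f\in\F(1)$ and $M$ is a median of $f(Z)$, then $M\le1/\sqrt2$. This constant is the best possible.
\end{cor}

The proofs are in Section \ref{proofs}. We first comment on the results and on related work.

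\begin{rem}
When ${\rm Var}\,X=1$, condition (\ref{D}) says that $X$ is stochastically dominated by its zero-bias transform, in the sense of Goldstein and Reinert \cite{GR}. Such orderings are known to give sub-Gaussian bounds; see Goldstein and I\c{s}lak \cite{GI} and Arenas-Velilla and Joly \cite{AJ}. Theorems \ref{exact} and \ref{laws} show that $B(t)$ is also the exact bound on $P(X\le -t)$ under this ordering. The use of test functions such as $(a-x)_+$ in place of exponentials, and the resulting factors such as $e$ in upper bounds, are familiar from the work of Bentkus \cite{Ben} and Pinelis \cite{Pin} on martingales and sums. Here we find the optimal test function and show that the factor really occurs.
\end{rem}

\begin{rem}
In \cite[Remark 1.1]{Dung}, passing from the mean to the median costs one standard deviation. Corollary \ref{median} reduces the cost to $1/\sqrt2$ standard deviations. It also shows that Kwapie\'n's inequality $M\le Ef(Z)$ for convex functions \cite{Kwa} fails under $(ii)$. Under $(ii')$ that inequality holds, as a by-product of identity (\ref{sign}) below.
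\end{rem}

\begin{exam}\label{extremal}
The law that attains $B(t)$, for $t>0$, is
$$\mu_t:=B(t)\,\delta_{-t}+(1-B(t))\,{\rm Law}(Z_1\mid Z_1>1/t-t).$$
It consists of an atom, a gap of length $1/t$, and a Gaussian piece. By Lemma \ref{complete} with $Y=0$, it has variance $1$ and belongs to $\mathcal C$.
\end{exam}

\begin{exam}
The bound (\ref{convex}) rests on a consequence of Ehrhard's inequality: $s\mapsto\Phi^{-1}(P(f(Z)\le s))$ is concave when $f$ is convex. This route to Theorem \ref{asym}(b) is closed. For $f(z)=e^{z_1}(z_2+1)_+$ and $s\ge0$ we have $P(f(Z)\le s)=E\Phi(se^{-Z_1}-1)$. Writing this as $\Phi(u(s))$, we find
$$u''(0+)={\rm Var}(e^{-Z_1})>0 .$$
The functions $k^{-1}e^{z_1}\log(1+e^{k(z_2+1)})$ satisfy $(i)$ and $(ii')$ and converge to $f$. So concavity fails for them too when $k$ is large.
\end{exam}

\section{Proofs}\label{proofs}

We omit the argument $Z$ in $T_{ij}$ and $T_{lij}$. As in \cite{Dung}, the starting point is the covariance formula
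\begin{equation}\label{cov}
{\rm Cov}(u(Z),g(Z))=E\langle\nabla u(Z),\V g(Z)\rangle,
\end{equation}
valid for locally Lipschitz $u,g$ whose gradients have subexponential growth (see \cite[Lemma 2.1.4]{AT}; the general case follows by approximation). In particular, $ET_{ij}=\sigma_{ij}$. We also use the Mills ratio
$$R(x):=\frac{\Phi(-x)}{\varphi(x)}=\int_0^\infty e^{-xs-s^2/2}ds .$$
It is positive, decreasing and strictly convex. It satisfies $R'=xR-1$, and $1/B(t)=1+tR(1/t-t)$.

\begin{lem}\label{key}
Let $f$ satisfy $(i)$, and let $F$ be centered with covariance $\Sigma$. If $w:\R^d\to\R$ is smooth with derivatives of polynomial growth, then
\begin{align}
E[F_jw(F)]&=\sum_iE[T_{ij}\partial_iw(F)]\label{first}\\
&=\sum_i\sigma_{ij}E[\partial_iw(F)]+\sum_{l,i}E[T_{lij}\partial_l\partial_iw(F)].\label{second}
\end{align}
Suppose that $(ii)$ holds as well. Let $w(x)=\prod_iw_i(x_i)$, where each $w_i$ is non-negative, convex, non-increasing and of polynomial growth. Then, with right derivatives,
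\begin{equation}\label{ineq}
E[F_jw(F)]\ge\sum_i\sigma_{ij}E[\partial_iw(F)].
\end{equation}
\end{lem}
\begin{proof}
Apply (\ref{cov}) to the pair $(w\circ f,f_j)$, and then to the pairs $(\partial_iw\circ f,T_{ij})$. This gives the identities. For smooth $w_i$ all second partial derivatives of the product are non-negative, and (\ref{ineq}) follows. In general, replace $w_i$ by $\int w_i(\cdot+\varepsilon y)\kappa(y)dy$, where $\kappa$ is a smooth probability density supported in $(0,1)$, and let $\varepsilon\to0$.
\end{proof}

For a centered square integrable $X$, write $D_X=G_X-H_X$, where $G_X$ is the distribution function and
$$H_X(y):=E[X(X-y);X\le y]=\int_{-\infty}^yE[-X;X\le s]\,ds .$$
The function $H_X$ increases from $0$ to $EX^2$. Thus every law in $\mathcal C$ has variance at most $1$. The next lemma restores any missing variance.

\begin{lem}\label{complete}
Let $Y$ be centered, with $|Y|\le L$ and $H_Y\le(1-\eta)G_Y$ for some $\eta\in(0,1]$. Let $c>0$ satisfy $2Lc\le\eta$, and put
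$$v=EY^2,\qquad b=\frac{1-v}{c}-c,\qquad p=\frac1{1+cR(b)} .$$
Then $\mu:=p\,{\rm Law}(Y-c)+(1-p)\,{\rm Law}(Z_1\mid Z_1>b)$ has variance $1$ and belongs to $\mathcal C$. As $c\to0$, it converges weakly to the law of $Y$.
\end{lem}
\begin{proof}
Let $X$ have law $\mu$. The first two moments of $Z_1$ given $Z_1>b$ are $1/R(b)$ and $1+b/R(b)$. Since $(1-p)/R(b)=pc$, we get $EX=0$ and
$$EX^2=p(v+c^2+bc)+1-p=1 .$$
Moreover $v\le1-\eta$, so $L\le b+c$ and $Y-c\le b$.

For $y\ge b$, the values of these two moments give $D_X(y)=E[X(X-y)_+]-P(X>y)$. This vanishes because $E[Z_1(Z_1-y)_+]=P(Z_1>y)$. For $y<b$, put $u=y+c$. Then
$$D_X(y)=p\,\big(G_Y(u)-H_Y(u)-cE(u-Y)_+\big).$$
If $u\le L$, the bracket is at least $(\eta-2Lc)G_Y(u)\ge0$. If $u>L$, it equals $1-v-cu\ge1-v-c(b+c)=0$. Finally, $b\to\infty$ and $p\to1$ as $c\to0$.
\end{proof}

\begin{lem}\label{realize}
Every law $\mu$ given by Lemma \ref{complete} is a weak limit of laws of $g(Z_1)$, where $g\in\F(1)$ is a smooth function on $\R$ with all derivatives of polynomial growth.
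\end{lem}
\begin{proof}
Let $X$ have law $\mu$ and be independent of $Z_1$. For $\varepsilon\in(0,1)$ put $a=\sqrt{1-\varepsilon^2}$ and $X'=aX+\varepsilon Z_1$. Gaussian integration by parts gives $\varepsilon E[Z_1(y-X')_+]=-\varepsilon^2P(X'\le y)$. Hence
$$D_{X'}(y)=a^2E\,D_X\big((y-\varepsilon Z_1)/a\big)\ge0 .$$
The density of $X'$ is $h_0\varphi$, where
$$h_0(x)=\frac1\varepsilon\int\exp\Big(\frac{y^2}2-\frac{(ax-y)^2}{2\varepsilon^2}\Big)\mu(dy).$$
The compactly supported part of $\mu$ contributes a function that is bounded together with all its derivatives. So does the Gaussian part, which contributes a multiple of $\Phi((ax-b)/\varepsilon)$.

Put $h=(1-\varepsilon)h_0+\varepsilon$. Since $D$ is affine in the law and vanishes for $N(0,1)$, the density $h\varphi$ has mean $0$ and variance $1$, and its function $D$ is non-negative. The corresponding law tends to $\mu$ as $\varepsilon\to0$.

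Fix $\varepsilon$. Let $G$ be the distribution function of $h\varphi$, and let $g=G^{-1}\circ\Phi$. This is a smooth increasing diffeomorphism of $\R$, and $g(Z_1)$ has density $h\varphi$. As $h$ and $1/h$ are bounded, $\Phi(-|g(z)|)$ and $\Phi(-|z|)$ are comparable. The derivative of $-\log\Phi(-u)$ is $1/R(u)$, which is comparable to $1+u$ for $u\ge0$. It follows that $|g(z)|-|z|$ is bounded, and then that $\varphi(g(z))$ and $\varphi(z)$ are comparable. Therefore $g'=\varphi/(h\varphi)(g)$ is bounded. The equation
$$g''=g'\big(-z+(g-(\log h)'(g))\,g'\big)$$
shows by induction that all derivatives of $g$ have polynomial growth. In particular $(i)$ holds.

To check $(ii)$, take $\kappa\in C_c^\infty(\R)$ and apply (\ref{second}) to $w(x)=\int\kappa(y)(y-x)_+dy$. Since $w''=\kappa$, we get
$$E[T_{111}\,\kappa(g(Z_1))]=\int\kappa(y)D(y)\,dy .$$
The right side is non-negative for all $\kappa\ge0$. As $T_{111}$ is continuous and $g$ is a diffeomorphism, $T_{111}\ge0$ everywhere.
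\end{proof}

\noindent{\bf Proof of Theorem \ref{laws}.} For $f\in\F(1)$, inequality (\ref{ineq}) with $w(x)=(y-x)_+$ gives
\begin{equation}\label{strict}
H_F(y)\le P(F<y),
\end{equation}
so the law of $F$ is in $\mathcal C$. The set $\mathcal C$ is weakly closed. Indeed, the bound on second moments preserves the mean, and $x\mapsto1_{\{x\le y\}}+x(y-x)_+$ is upper semicontinuous and bounded above.

Conversely, let the law of $X$ be in $\mathcal C$. For large $K$, define $X_K$ by replacing $X$ with its conditional mean on each of the events $\{X\le-K\}$ and $\{X>K\}$. We compare $H_{X_K}(y)$ with $G_{X_K}(y)$ in three ranges.
\begin{itemize}
\item For $|y|\le K$, Jensen's inequality gives $H_{X_K}(y)\le H_X(y)\le G_X(y)=G_{X_K}(y)$.
\item For $y<-K$, either $G_{X_K}(y)=H_{X_K}(y)=0$, or $G_{X_K}(y)=G_{X_K}(-K)\ge H_{X_K}(-K)\ge H_{X_K}(y)$.
\item For $y>K$, we have $H_{X_K}(y)\le1$ and $G_{X_K}(y)\ge G_X(K)$.
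\end{itemize}
Thus $H_{X_K}\le G_{X_K}/G_X(K)$. Put $Y=aX_K$ with $a=(1-1/K)G_X(K)$. Since $H_Y(y)=a^2H_{X_K}(y/a)$, the variable $Y$ satisfies the assumptions of Lemma \ref{complete}. Also $Y\to X$ as $K\to\infty$. Lemmas \ref{complete} and \ref{realize} complete the proof.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{exact}.} (b) We may rescale so that all $\sigma_i=1$, and discard the coordinates with $t_i=0$. For a number $t>0$ put $b=1/t-t$. Let $\psi_t$ be equal to $R$ on $[b,\infty)$ and to the tangent line of $R$ at $b$ on $(-\infty,b]$. It is positive, convex and decreasing. Using $R'=xR-1$, we compute
$$q_t(x):=1+\psi_t'(x)-x\psi_t(x)=(b-x)_+\big(R(b)+xR'(b)\big).$$
The last factor is affine and decreasing, and at $x=b$ it equals $R''(b)>0$. So $q_t$ is non-negative, convex and non-increasing. Since $b+t=1/t$ and $1-tb=t^2$,
$$q_t(-t)=\frac1t\big(R(b)-tbR(b)+t\big)=1+tR(b)=\frac1{B(t)} .$$

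Let $W_j=\prod_{i\le j}q_{t_i}(F_i)$ and $W_0=1$. Apply (\ref{ineq}) to $w(x)=\psi_{t_j}(x_j)\prod_{i<j}q_{t_i}(x_i)$. The terms with $i\neq j$ on the right are non-negative, because $\sigma_{ij}\le0$ and $\partial_iw\le0$. Hence
$$E[F_j\psi_{t_j}(F_j)W_{j-1}]\ge E[\psi_{t_j}'(F_j)W_{j-1}],$$
that is, $EW_j\le EW_{j-1}$. Thus $EW_d\le1$. On $\{F\le-t\}$ we have $W_d\ge\prod_i1/B(t_i)$, and (b) follows.

(a) We may assume $t\neq0$. Take $\theta=t$ or $\theta=\Sigma^{-1}t$, according to the choice of $\rho$, and let $s^2=\theta\cdot\Sigma\theta$. If $s=0$, the event $\{F\le-t\}$ is null. Otherwise $g=\theta\cdot f/s$ belongs to $\F(1)$, since its kernel $T_{111}$ is $s^{-3}\sum\theta_l\theta_i\theta_jT_{lij}$. On $\{F\le-t\}$ we have $g(Z)\le-\theta\cdot t/s\le-\rho$. Now apply (b) with $d=1$.

(c) Fix $s_i>t_i/\sigma_i$. By Example \ref{extremal} and Lemma \ref{realize}, there are functions $g_i\in\F(1)$ of one variable whose laws are arbitrarily close to $\mu_{s_i}$. Put $f_i(z)=\sigma_ig_i(z_i)$ on $\R^d$. Then $T_{iii}\ge0$, and $T_{lij}=0$ unless $l=i=j$, so $f\in\F(\Sigma)$. By independence and weak convergence, the supremum is at least
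$$\prod_i\mu_{s_i}\big((-\infty,-t_i/\sigma_i)\big)\ge\prod_iB(s_i).$$
Let $s_i\downarrow t_i/\sigma_i$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{median}.} Suppose that $M>0$, and let $p=P(F\ge M)\in[1/2,1)$. Then $E[-F;F<M]\ge pM$. By (\ref{strict}) and the Cauchy--Schwarz inequality,
$$1-p\ge E[F^2;F<M]+ME[-F;F<M]\ge\frac{p^2M^2}{1-p}+pM^2=\frac{pM^2}{1-p}.$$
So $M^2\le(1-p)^2/p\le1/2$.

Conversely, for $p\in(1/2,1)$ let $X$ equal $(1-p)/\sqrt p$ with probability $p$, and $-\sqrt p$ otherwise. Then $EX=0$ and $H_X\le EX^2=1-p$, while $G_X\ge1-p$ wherever $H_X>0$. So the law of $X$ is in $\mathcal C$. Its unique median is $(1-p)/\sqrt p$, and the medians of the approximating laws in Theorem \ref{laws} converge to this value. Let $p\downarrow1/2$.\hfill$\square$

\medskip
For Theorem \ref{asym} we need three more lemmas. Let $\Sigma$ be invertible, let $\varrho$ be the density of $N$, and let $\mathcal K=\Sigma\R^d_+$.

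\begin{lem}\label{cone}
Let $f\in\F(\Sigma)$ and $A(x)=E\prod_i(x_i-F_i)_+$. For all $x\in\R^d$ and $\lambda\in(0,\infty)^d$,
$$A(x)\le\frac{\varrho(x)}{P(\Sigma^{-1}N\ge\Sigma^{-1}x+\lambda)\prod_i\lambda_i^2}.$$
\end{lem}
\begin{proof}
The function $A$ is locally Lipschitz. Apply (\ref{ineq}) to $w(y)=\prod_i(x_i-y_i)_+$, and note that $F_j\le x_j$ whenever $w(F)\ne0$. This gives $x_jA(x)\ge-\sum_i\sigma_{ij}\partial_iA(x)$ for almost every $x$. Equivalently, $\Sigma\nabla(A/\varrho)\ge0$ almost everywhere. Hence $A/\varrho$ is non-decreasing in every direction of $\mathcal K$. By (\ref{laplace}),
$$\frac{e^{\lambda\cdot\Sigma\lambda/2}}{\prod_i\lambda_i^2}\ge\frac{Ee^{-\lambda\cdot F}}{\prod_i\lambda_i^2}=\int_{\R^d} A(y)e^{-\lambda\cdot y}dy\ge\frac{A(x)}{\varrho(x)}\int_{x+\mathcal K}\varrho(y)e^{-\lambda\cdot y}dy .$$
It remains to use $\varrho(y)e^{-\lambda\cdot y}=e^{\lambda\cdot\Sigma\lambda/2}\varrho(y+\Sigma\lambda)$.
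\end{proof}

The next proof adapts the stochastic control argument that Chen \cite{Chen} used for convex functions. The point is that the optimal drift has a sign, so convexity is only needed in positive directions.

\begin{lem}\label{mono}
Let $g\in\F'(1)$ and $\Lambda(\lambda)=\log Ee^{-\lambda g(Z)}$. Then $\Lambda(\lambda)/\lambda^2$ is non-increasing on $(0,\infty)$.
\end{lem}
\begin{proof}
Let $\gamma$ be the law of $Z$. We use two facts about relative entropy; see Lehec \cite{Leh}. First, if $W$ is a Brownian motion and $u$ is an adapted drift, then the law of $W_1-\int_0^1u_sds$ has entropy at most $\frac12E\int_0^1|u_s|^2ds$ relative to $\gamma$. Second, a law $h\,d\gamma$ of finite entropy is obtained in this way, with equality, from F\"ollmer's drift. This drift $u_s$ is the value of $-\nabla\log Eh(\cdot+\sqrt{1-s}Z)$ at the current position of the process.

Fix $\kappa>0$, take $h=e^{-\kappa g-\Lambda(\kappa)}$, and let $\mathcal H$ be its entropy. As $h$ is non-increasing, $U:=\int_0^1u_sds\ge0$. Also $\Lambda(\kappa)=-\kappa Eg(W_1-U)-\mathcal H$.

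Let $a\in(0,1)$. By $(ii')$, $g$ is convex along $U$. Since $Eg(W_1)=0$, this gives $Eg(W_1-aU)\le aEg(W_1-U)$. The law of $W_1-aU$ has entropy at most $a^2\mathcal H$. So the Gibbs variational inequality yields
$$\Lambda(a\kappa)\ge-a\kappa Eg(W_1-aU)-a^2\mathcal H\ge a^2\Lambda(\kappa).\qedhere$$
\end{proof}

\begin{lem}\label{rigid}
Let $g_k\in\F'(1)$ and $T_k=\langle\nabla g_k,\V g_k\rangle$. If $g_k(Z)$ converges in law to $N(0,1)$, then $E|T_k-1|\to0$.
\end{lem}
\begin{proof}
For $g\in\F'(1)$ put $X=g(Z)$, $T=\langle\nabla g,\V g\rangle$ and $S=\langle\nabla T,\V g\rangle$. By $(ii')$, both $T$ and $S$ are non-negative. For a smooth function $\chi$, formula (\ref{cov}) gives
\begin{equation}\label{flow}
E[X\chi(X,T)-T\partial_1\chi(X,T)]=E[S\,\partial_2\chi(X,T)],
\end{equation}
provided that $\chi$ and its gradient are bounded on $\R\times\R_+$. Since $\nabla|g|={\rm sgn}(g)\nabla g$ almost everywhere, with ${\rm sgn}\,0=0$, we may also take
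$$\chi(x,\tau)=-\int_0^Ke^{-|x|s-\tau s^2/2}ds .$$
For this choice $x\chi-\tau\partial_1\chi=-{\rm sgn}(x)(1-e^{-K|x|-\tau K^2/2})$. Letting $K\to\infty$, we obtain
\begin{equation}\label{sign}
P(X<0)-P(X>0)=\frac12E\Big[S\int_0^\infty s^2e^{-|X|s-Ts^2/2}ds\Big].
\end{equation}
The inner integral is bounded away from zero when $(X,T)$ lies in a bounded set. Hence, for $\chi\in C_c^\infty(\R^2)$, the right side of (\ref{flow}) is at most $C_\chi(P(X<0)-P(X>0))$ in absolute value. Along the sequence $g_k$ this tends to $0$.

Since $T_k\ge0$ and $ET_k=1$, the pairs $(g_k(Z),T_k)$ are tight. Any subsequential limit $(X_*,T_*)$ satisfies
$$E[X_*\chi(X_*,T_*)]=E[T_*\partial_1\chi(X_*,T_*)]\quad\forall\,\chi\in C_c^\infty(\R^2).$$
By Stein's characterization, the conditional law of $X_*$ given $T_*$ is $N(0,T_*)$. Then $Ee^{-u^2T_*/2}=Ee^{iuX_*}=e^{-u^2/2}$ for all real $u$, which forces $T_*=1$. So $T_k\to1$ in probability, and $E|T_k-1|=2E(1-T_k)_+\to0$.
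\end{proof}

\noindent{\bf Proof of Theorem \ref{asym}.} Put $\Theta=\prod_i\theta_i$ and $\one=(1,\dots,1)$. We rescale around the point $-t$ by setting
$$Y=r(F+t),\qquad Q=\frac{r^d}{\varrho(t)}\,P,$$
and we write $Q[\cdot]$ for the integral with respect to $Q$. For fixed $a\in\R^d$ we have $\varrho(-t+a/r)/\varrho(t)\uparrow e^{\theta\cdot a}$ as $r\to\infty$. Hence $P(N\le-t)\sim r^{-d}\varrho(t)/\Theta$, and
$$\frac{P(F\le-t)}{P(N\le-t)}=(1+o(1))\,\Theta\,Q(Y\le0).$$
Apply Lemma \ref{cone} with $x=-t+a/r$ and $\lambda=(r-\sqrt r)\theta$. The probability in that lemma tends to $1$. So, uniformly in $f\in\F(\Sigma)$,
\begin{equation}\label{local}
Q\Big[\prod_i(a_i-Y_i)_+\Big]\le(1+o(1))\,\frac{e^{\theta\cdot a}}{\Theta^2}.
\end{equation}

(a) Choose $a_i=1/\theta_i$. The product is then at least $1/\Theta$ on $\{Y\le0\}$, which gives $\Theta\,Q(Y\le0)\le e^d+o(1)$. For diagonal $\Sigma$, use Theorem \ref{exact}(c) and $B(s)\sim e\,\Phi(-s)$.

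(b) We begin with the lower bound. Let $f\in\F'(\Sigma)$ and $u_i^\alpha(z)=E\nabla f_i(\sqrt\alpha z+\sqrt{1-\alpha}Z')\ge0$. By (\ref{cov}),
$$\sigma_{ij}=\int_0^1E\langle u_i^\alpha(Z),u_j^\alpha(Z)\rangle d\alpha .$$
So $\Sigma$ lies in the convex cone generated by the matrices $vv^\intercal$ with $v\ge0$, this cone being closed. Hence $\Sigma=CC^\intercal$ for a matrix $C$ with non-negative entries. The map $z\mapsto Cz$ belongs to $\F'(\Sigma)$ and gives the ratio $1$.

For the upper bound, take a sequence $r\to\infty$ and maps $f=f^{(r)}\in\F'(\Sigma)$ such that $\Theta\,Q(Y\le0)\to\ell>0$. We must show that $\ell\le1$.

\smallskip
\emph{Step 1: the kernels $T_{ij}$ are almost constant.} Let $s^2=\theta\cdot\Sigma\theta$ and $g=\theta\cdot f/s\in\F'(1)$. For some $c>0$ and all large $r$,
$$P(g(Z)\le-rs)\ge P(F\le-t)\ge c\,r^{-d}e^{-r^2s^2/2}.$$
By Markov's inequality, $\Lambda(rs)\ge r^2s^2/2-O(\log r)$. Lemma \ref{mono} and (\ref{laplace}) then give $\Lambda(\lambda)\to\lambda^2/2$ for every $\lambda>0$. Since these laws are tight, $g(Z)$ converges in law to $N(0,1)$. By Lemma \ref{rigid}, $T:=s^{-2}\sum_{i,j}\theta_i\theta_jT_{ij}$ tends to $1$ in $L^1$.

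Harris' inequality \cite{Har} says that non-decreasing square integrable functions of $Z$ have non-negative covariance. All the $T_{ij}$ are non-decreasing, and so is $\xi={\rm sgn}(T_{ij}-\sigma_{ij})$. Therefore
$$s^{-2}\theta_i\theta_jE|T_{ij}-\sigma_{ij}|=s^{-2}\theta_i\theta_j{\rm Cov}(T_{ij},\xi)\le{\rm Cov}(T,\xi)\le E|T-1| .$$
Thus $\delta:=\max_{i,j}E|T_{ij}-\sigma_{ij}|\to0$.

\smallskip
\emph{Step 2: a differential inequality for the tail.} Fix $\eta\in(0,1)$ and a smooth non-increasing function $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Put
$$w(y)=\prod_i\zeta(y_i),\qquad m(v)=Q[w(Y-v)].$$
Outside the event $\{Y\le v+\one\}$, both $w$ and $\nabla w$ vanish at $Y-v$. By (\ref{local}), the $Q$-measure of this event stays bounded, locally uniformly in $v$. The event is decreasing in $Z$, so Harris' inequality gives
$$Q\big[(T_{ij}-\sigma_{ij})_+\,|\partial_iw(Y-v)|\big]\le\|\zeta'\|_\infty\,\delta\,Q(Y\le v+\one)=o(1).$$
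Since $\partial_iw\le0$, it follows from (\ref{first}) that
$$\frac1rQ[F_jw(Y-v)]=\sum_iQ[T_{ij}\partial_iw(Y-v)]\ge-\sum_i\sigma_{ij}\partial_im(v)-o(1).$$
On the same event, $F_j/r\le-(\Sigma\theta)_j+(v_j+1)/r^2$. So every coordinate of $\Sigma(\nabla m-m\theta)$ is at least $-o(1)$, locally uniformly in $v$. Integrating along the segment from $0$ to $v\in\mathcal K$, we get $e^{-\theta\cdot v}m(v)\ge m(0)-o(1)$. Since $Q(Y\le0)\le m(0)$ and $m(v)\le Q(Y\le v+\eta\one)$, we conclude that
\begin{equation}\label{spread}
\liminf Q(Y\le v+\eta\one)\ge\frac\ell\Theta\,e^{\theta\cdot v}\quad\forall\,v\in\mathcal K .
\end{equation}

\emph{Step 3: averaging over the cone.} For $a\in\R^d$,
$$Q\Big[\prod_i(a_i+\eta-Y_i)_+\Big]=\int_{\{v\le a\}}Q(Y\le v+\eta\one)\,dv .$$
Take $a=k\Sigma\one$ with $k>0$. Combine (\ref{local}), (\ref{spread}) and Fatou's lemma, and substitute $y=a-v$. This gives
$$\frac{e^{\eta\,\theta\cdot\one}}{\Theta^2}\ge\frac\ell\Theta\int_{\{y\ge0,\ \Sigma^{-1}y\le k\one\}}e^{-\theta\cdot y}dy .$$
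As $k\to\infty$ the integral tends to $1/\Theta$, so $\ell\le e^{\eta\,\theta\cdot\one}$. Letting $\eta\to0$ gives $\ell\le1$.\hfill$\square$

\end{document}
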